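# A Supervised Algorithm with the Optimal Semi-supervised Generalization Error for Every Marginal Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much unlabeled data can reduce the error of regression with noisy labels. For an arbitrary bounded function class, we give one algorithm whose worst-case error, under every marginal distribution, matches that of the best learner who is told the marginal. The match holds up to factors $1\pm\eta$ in the error and in the number of labels, plus a remainder. Up to logarithms, the remainder is at most the squared Rademacher complexity at the total sample size $N$, plus $1/N$. For kernel balls it is $\widetilde O(1/N)$, so above this level unlabeled data improve neither the rate nor the leading constant. For classes with fat-shattering dimension $O(t^{-p})$, $p>2$, it is $\widetilde O(N^{-2/p})$, and we show that this is unavoidable. We also show that the theorem needs label noise, and that the two classification conjectures of Ben-David, Lu and Pál fail for classes of VC dimension at most two.

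## 1. Introduction

Most proofs that unlabeled data help assume a link between the target function and the marginal distribution $P$, such as the *cluster assumption* (Rigollet, 2007; Singh et al., 2008) or a *manifold assumption* (Niyogi, 2013). The unlabeled examples then rule out candidate targets. Ji et al. (2012) sought a gain of a different kind. Their target is close to a kernel ball that does not depend on $P$, and the unlabeled examples serve to estimate eigenfunctions. However, they compare an upper bound for deterministic labels with a supervised lower bound for noisy labels. This leaves their question open: for a fixed class of targets, how much is knowledge of $P$ worth?

Ben-David et al. (2008) made the question precise for classification. They conjectured that every class has a supervised learner that needs, *for each marginal*, at most a constant times as many labels as a learner who knows that marginal. This fails for infinite VC dimension (Dudley et al., 1994; Darnstädt et al., 2013), and the constant must depend on the class (Darnstädt et al., 2013; Golovnev et al., 2019). For a fixed VC class a logarithmic gap was left open (Göpfert et al., 2019). Positive results cover most marginals under a known prior (Darnstädt & Simon, 2011), or certifiable error rates at the price of squaring the sample size (Dughmi & Pour, 2026a).

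For regression, supervised methods attain the optimal rate on manifolds (Bickel & Li, 2007; Lafferty & Wasserman, 2007). Empirical entropy gives worst-case rates over marginals for general classes (Rakhlin et al., 2017; Bilodeau et al., 2023). Results that preserve leading constants concern smoothness classes with regular designs (Efromovich, 1996; Reiß, 2008).

Here we prove the regression form of the conjecture with leading constant one, for all classes and all marginals, up to an explicit remainder. Let $M_P(n)$ be the minimax error with $n$ labels when $P$ is known. Given $N\ge n$ examples, $n$ of them labeled, our algorithm has error at most
$$(1+\eta)\,M_P\big((1-\eta)n\big)+\widetilde O_\eta\big(\mathfrak R_N^2+1/N\big)$$
plus an exponentially small term, where $\mathfrak R_N$ is the Rademacher complexity. The case $N=n$ is supervised learning. A lower bound that matches up to logarithms shows that polynomial gains over errors of order $1/n$ or more become possible exactly when the fat-shattering exponent exceeds two.

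We assume nothing about $P$, and the class need not be convex or smooth. The leading constant of $M_P$ is unknown in this generality, so we cannot compute the two errors and compare them. Instead, we gradually replace the observed points by fresh draws from $P$ and show that the information about the target barely changes, for all priors at once.

Section 2 describes the algorithm, Section 3 states the bounds, and Section 4 proves them. Section 5 lists open problems.

## 2. Setting and Algorithm

Let $\mathcal F$ be a class of functions from $\mathcal X$ to $[-1,1]$, and let $f\in\mathcal F$ be the target. The examples $x_1,\dots,x_N$ are drawn independently from $P$. The first $n\ge1$ receive conditionally independent labels $y_i\sim\nu_{f(x_i)}$, where $(\nu_v)_{v\in[-1,1]}$ is a known family of laws on $\mathbb R$. The error of a predictor $\widehat g$ is $\|\widehat g-f\|_P^2=\mathrm E_{x\sim P}(\widehat g(x)-f(x))^2$. As is customary, we take suprema over $\mathcal F$ and the choices made by the algorithm to be measurable.

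To predict at $x$, we form the *pool* $S=(x_1,\dots,x_m)$, where $m=N+1$ and $x_m=x$. Given a finitely supported prior $\pi$ on $\mathcal F$, consider the following simulation. Draw $g\sim\pi$, a uniformly random $n$-subset $T$ of $\{1,\dots,m\}$, and a uniformly random $i\notin T$. Label the points in $T$ according to $g$, and set
$$V_S(\pi)=\mathrm E\,\mathrm{Var}\big(g(x_i)\mid i,T,y_T\big).\tag{1}$$
This quantity does not use the real labels.

> **Algorithm 1** Prediction with the hardest prior for the pool
>
> 1. **Input:** examples $x_1,\dots,x_N$, labels $y_1,\dots,y_n$, and a test point $x$.
> 2. Choose a finite $G\subset\mathcal F$ that approximates every member of $\mathcal F$ within $N^{-2}$, uniformly on $S$.
> 3. Choose a prior $\pi$ on $G$ that maximizes $V_S$. The choices of $G$ and $\pi$ must not depend on the order of $S$.
> 4. **Output** $\widehat g(x)$, the posterior mean of $g(x)$ under $\pi$ given the real labels.

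Placing the test point in the pool goes back to Haussler et al. (1994). Dughmi & Pour (2026b) use a similar leave-most-out problem for classification.

**Implementation** The algorithm has no tuning parameter, and step 3 maximizes a concave function. However, $G$ can be exponentially large. Our claims concern sample size only.

## 3. Generalization Error Bounds

We first define the benchmark, then compare Algorithm 1 with it, and finally show where the comparison must stop.

### 3.1. The benchmark: infinitely many unlabeled examples

A learner with unlimited unlabeled data can at best know $P$. Its optimal error is
$$M_P(n)=\inf_{\widehat g}\ \sup_{f\in\mathcal F}\ \mathrm E\|\widehat g-f\|_P^2,$$
where $\widehat g$ depends on $n$ labeled examples and on $P$. The function $M_P$ is nonincreasing. No semi-supervised algorithm has a smaller worst-case error under $P$, since a learner who knows $P$ can generate unlabeled examples itself.

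### 3.2. Generalization error with finitely many unlabeled examples

Our two assumptions concern the noise. For some $L\ge1$ and all $v,v'\in[-1,1]$:

- **A1** *Bounded variance.* The law $\nu_v$ has mean $v$ and variance at most $L$.
- **A2** *Nondegenerate noise.* $\chi^2(\nu_v\|\nu_{v'})\le L(v-v')^2$.

They hold for additive Gaussian or Laplace noise. After rescaling, they also hold for binary labels whose probabilities are bounded away from $0$ and $1$.

Fix any set $\mathcal X_0$ with $P(\mathcal X_0)=1$. Let $H(t)$ be the logarithm of the largest sup-norm covering number of $\mathcal F$, at radius $t$, on $N+1$ points of $\mathcal X_0$. Define
$$\Phi_N=\frac1N+\inf_{J\ge0}\Big(2^{-J}+\sum_{j=1}^J2^{-j}\sqrt{H(2^{-j})/N}\Big)^2.$$
Write $\mathrm{Err}_P(n,N)=\sup_{f\in\mathcal F}\mathrm E\|\widehat g-f\|_P^2$ for the error of Algorithm 1.

**Theorem 1.** *Assume **A1** and **A2**. For every class $\mathcal F$, every marginal $P$, all $N\ge n\ge1$ and all $\eta\in(0,1/2]$,*
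$$\mathrm{Err}_P(n,N)\le(1+\eta)\,M_P\big(\lceil(1-\eta)n\rceil\big)+\frac{CL^{17}}{\eta^{12}}\,\Phi_N+3e^{-\eta^2n/(288L^2)},$$
*where $C$ is an absolute constant.*

Since $\Phi_n\ge1/n$, letting $\eta$ tend to zero slowly gives the supervised case.

**Corollary 1.** *If $\Phi_n=o(M_P(n))$, there is a sequence $\eta_n\to0$ with*
$$M_P(n)\le\mathrm{Err}_P(n,n)\le(1+\eta_n)\,M_P\big(\lceil(1-\eta_n)n\rceil\big).$$
*If $M_P$ is also regularly varying, then $\mathrm{Err}_P(n,n)/M_P(n)\to1$.*

**Remark 1** (Size of the remainder.) Let $\mathrm{fat}(t)$ be the fat-shattering dimension at margin $t$. Alon et al. (1997) show that $H(t)\le C(1+d)\ln^2(4N/t)$ for $t\le1$, where $d=\min\{\mathrm{fat}(t/4),N\}$. Hence
$$\mathrm{fat}(t)=O(t^{-p})\quad\Longrightarrow\quad\Phi_N=O\big(N^{-\min\{1,2/p\}}\ln^4N\big).\tag{2}$$
Let $\mathfrak R_N=\sup_{x_1,\dots,x_N}\mathrm E\sup_f\frac1N\sum_i\epsilon_if(x_i)$, with independent uniform signs $\epsilon_i$. Repeating each of $k\le N$ shattered points $\lfloor N/k\rfloor$ times gives $\mathfrak R_N\ge\frac t2\sqrt{k/N}$. Thus $\min\{\mathrm{fat}(t),N\}\le4N\mathfrak R_N^2/t^2$, and
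$$\Phi_N\le C(\mathfrak R_N^2+1/N)\ln^4(2N).$$

**Remark 2** (Kernels.) For the unit ball of a kernel with $\kappa(x,x)\le1$, we have $\mathfrak R_N\le N^{-1/2}$. So Corollary 1 applies to every marginal with $M_P(n)\gg\ln^4n/n$. For example, if the integral operator has eigenvalues of order $k^{-r}$, the usual Fano argument gives $M_P(n)\gtrsim n^{-r/(r+1)}$. With noisy labels, even exact knowledge of the eigenfunctions then saves only a vanishing fraction of the error and of the labels. No eigengap or bound on the eigenfunctions is needed.

**Remark 3** (Manifolds.) Let $\mathcal F$ be a Hölder ball of smoothness $s>0$. Let $P$ have a density bounded below on an unknown smooth compact manifold $\mathcal X_0$ of dimension $d$. Then $H(t)=O(t^{-d/s})$ and $M_P(n)\gtrsim n^{-2s/(2s+d)}$. Corollary 1 therefore applies for all $s$ and $d$, which sharpens the conclusion of Lafferty & Wasserman (2007) from rates to leading constants.

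### 3.3. Generalization error that no algorithm can avoid

The next theorem shows that the exponent in (2) is the right one.

**Theorem 2.** *Assume **A1** and **A2**, and let $p>2$. There are a class $\mathcal F$ with $\mathrm{fat}(t)\le t^{-p}$ and a family $\mathcal P$ of marginals, neither depending on $n$ or $N$, such that:*

1. *$M_P(n)\le CL^2\ln^2(2n)/n$ for all $P\in\mathcal P$ and all $n$.*
2. *Every algorithm that sees $N$ examples, even if all are labeled, has expected error at least $(N+1)^{-2/p}/16$ for some $P\in\mathcal P$ and $f\in\mathcal F$.*

**Remark 4** On this family, every supervised learner has error of order at least $n^{-2/p}$, while Algorithm 1 achieves $\widetilde O(1/n)$ with $N=\lceil n^{p/2}\rceil$. For $p\le2$, Theorem 1 rules out any such gain above the level $\widetilde O(1/n)$.

For classification with the 0–1 loss, Ben-David et al. (2008) conjectured a comparison with no remainder, in both the realizable and the agnostic setting. Their constant may depend on the class, but not on the marginal or on the (sufficiently small) accuracy and failure probability. Both conjectures fail for fixed VC classes.

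**Theorem 3.** *The following holds for a class of VC dimension two in the realizable setting, and for a class of VC dimension one in the agnostic setting. For every large $k$ there are $\varepsilon_k\in[k^{-2}/2,\,2/k]$ and $k$ marginals such that, for every $\beta\in(0,1/2]$, reaching excess error $\varepsilon_k$ with probability $1-\beta$ takes*

- *$O(k\ln(2/\beta))$ labels when the marginal is known;*
- *$\Omega(k\ln k)$ labels for every supervised learner, under one of these marginals.*

Finally, **A2** cannot be dropped from Theorem 1. With deterministic labels, as in Ji et al. (2012), the marginal can be worth much more than any finite unlabeled sample.

**Theorem 4.** *Let $\mathcal F$ be the unit ball of the linear kernel on the unit ball of $\ell_2$, and let $y=f(x)$. For all $N\ge n$ and every algorithm, there is a marginal $P$ under which the algorithm has worst-case error at least $1/(40n)$, although $M_P(j)\le2(3/4)^j$ for all $j\le n$.*

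## 4. Analysis

We prove the upper bound first and then the three lower bounds. The letter $C$ denotes absolute constants, and $Qh=\int h\,dQ$.

### 4.1. Analysis of the upper bound

Put $\alpha=\eta/(12L)$ and $\delta=\alpha^3$. We use the standard inequalities $\int(\sqrt q-\sqrt{q'})^2\le\mathrm{KL}(q\|q')\le\chi^2(q\|q')$. Mixtures $q,q'$ of the laws $\nu_v$ have second moments at most $2L$, so Cauchy–Schwarz gives
$$(\operatorname{mean}q-\operatorname{mean}q')^2\le\int y^2(\sqrt q+\sqrt{q'})^2\int(\sqrt q-\sqrt{q'})^2\le8L\,\mathrm{KL}(q\|q').\tag{3}$$

Let $\mu$ be a finitely supported distribution on $\mathcal F$, and let $g\sim\mu$. Write $\sigma_\mu^2(x)$ for the variance of $g(x)$, and $\iota_\mu(x)$ for the mutual information between $g$ and a label at $x$. Then $\iota_\mu(x)=\min_q\mathrm E\,\mathrm{KL}(\nu_{g(x)}\|q)$, with the minimum at $q=\mathrm E\,\nu_{g(x)}$. Applying (3) at the minimizer, and **A2** at $q=\nu_{\mathrm Eg(x)}$, we get
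$$\sigma_\mu^2/(8L)\le\iota_\mu\le L\sigma_\mu^2.\tag{4}$$

For $0\le a\le(1-\alpha)n$, let $R\subset\{1,\dots,m\}$ contain each index independently with probability $a/m$. We think of $R$ as the set of revealed labels. The remaining points define the measure
$$Q_Rh=\frac1{m-a}\sum_{i\notin R}h(x_i).$$
Let $\Delta_{a,R}$ be the smallest nonnegative number such that, for **all** finitely supported $\mu$,
$$|Q_R\iota_\mu-P\iota_\mu|\le\delta P\iota_\mu+\Delta_{a,R},\qquad|Q_R\sigma_\mu^2-P\sigma_\mu^2|\le\delta P\sigma_\mu^2+\Delta_{a,R}.\tag{5}$$
Set $\Delta_a=\mathrm E_R\Delta_{a,R}$ and $\Gamma=\int_0^{(1-\alpha)n}\Delta_a\,da$. These depend on $S$, but not on a prior.

**Lemma 1.** *For the prior $\pi$ chosen by Algorithm 1, $\mathrm{Err}_P(n,N)\le\mathrm E_SV_S(\pi)+8\sqrt L/N$.*

**Lemma 2.** *For $0\le a\le(1-\alpha)n$, we have $\mathrm E_S\Delta_a\le CL^5\alpha^{-10}\Phi_N$.*

**Lemma 3.** *For every pool $S$ and every finitely supported prior $\pi$ on $\mathcal F$,*
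$$V_S(\pi)\le(1+\eta)M_P\big(\lceil(1-\eta)n\rceil\big)+\frac{5\Gamma}{\alpha^2n}+3e^{-\alpha^2n/2}.$$

Lemma 2 gives $\mathrm E_S\Gamma/(\alpha^2n)\le CL^5\alpha^{-12}\Phi_N$. Inserting Lemma 3 into Lemma 1 therefore proves Theorem 1. It remains to prove the lemmas, of which the third is the main step.

**Proof of Lemma 1** For a prior $\pi'$ on $G$ and $h\in\mathcal F$, run the simulation behind (1) with labels generated by $h$. Let $\rho(\pi',h)$ be the mean squared difference between $h(x_i)$ and the $\pi'$-posterior mean at $x_i$. By **A2** the laws $\nu_v$ are mutually absolutely continuous, so $\rho$ is well defined and continuous in $\pi'$. Since $\pi$ ignores the order of $S$, exchangeability gives $\mathrm E\|\widehat g-f\|_P^2=\mathrm E_S\rho(\pi,f)$.

Fix $g\in G$, and let $\pi_t$ mix $\pi$ with the point mass at $g$, with weights $1-t$ and $t$. Because $\pi$ maximizes $V_S$ and posterior means minimize Bayes risk,
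$$V_S(\pi)\ge V_S(\pi_t)=(1-t)\sum_h\pi(h)\rho(\pi_t,h)+t\rho(\pi_t,g)\ge(1-t)V_S(\pi)+t\rho(\pi_t,g).$$
Thus $\rho(\pi_t,g)\le V_S(\pi)$, and letting $t\to0$ gives $\rho(\pi,g)\le V_S(\pi)$.

Now take $g\in G$ within $N^{-2}$ of $f$ on $S$. By **A2** and Pinsker's inequality, the laws of the $n$ labels under $f$ and $g$ are within $\sqrt L/N$ in total variation. The loss is at most $4$, and it changes by at most $4N^{-2}$ when $g$ replaces $f$. Hence $\rho(\pi,f)\le\rho(\pi,g)+8\sqrt L/N$. ∎

**Proof of Lemma 2** We first replace $\mu$ by $k$ independent draws from it, as in multi-sample bounds on mutual information (Poole et al., 2019). For $\mathbf v\in[-1,1]^k$, define
$$\Psi(\mathbf v)=\frac1k\sum_{l=1}^k\mathrm{KL}(\nu_{v_l}\|\bar\nu),\qquad\bar\nu=\frac1k\sum_{l=1}^k\nu_{v_l}.$$
Let $\Psi_\mu(x)=\mathrm E\,\Psi(g_1(x),\dots,g_k(x))$, where the $g_l\sim\mu$ are independent.

**Proposition 1.** *We have $0\le\iota_\mu-\Psi_\mu\le2L\sigma_\mu^2/k$. Moreover, $\sqrt\Psi$ is $2\sqrt{kL}$-Lipschitz in the sup norm.*

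*Proof.* Put $v_l=g_l(x)$ and $q=\mathrm E\,\nu_{v_1}$. The identity $\frac1k\sum_l\mathrm{KL}(\nu_{v_l}\|q)=\Psi(\mathbf v)+\mathrm{KL}(\bar\nu\|q)$ shows that $\iota_\mu(x)-\Psi_\mu(x)=\mathrm E\,\mathrm{KL}(\bar\nu\|q)\ge0$. Let $v'$ be an independent copy of $v_1$. By independence, convexity of $\chi^2$ and **A2**,
$$\mathrm E\,\mathrm{KL}(\bar\nu\|q)\le\mathrm E\chi^2(\bar\nu\|q)=\tfrac1k\mathrm E\chi^2(\nu_{v_1}\|q)\le\tfrac1k\mathrm E\chi^2(\nu_{v_1}\|\nu_{v'})\le\tfrac{2L}k\sigma_\mu^2(x).$$

For the second claim, give $\mathbb R^k$ the Euclidean structure $|s|^2=\frac1k\sum_ls_l^2$. For $s\in(0,\infty)^k$, let $r_l=s_l^2/|s|^2\in(0,k]$ and
$$\mathrm{Ent}(s)=\frac1k\sum_ls_l^2\ln r_l=\frac{|s|^2}k\sum_l(r_l\ln r_l-r_l+1).$$
Its gradient in this structure is $(2s_l\ln r_l)_l$. The bounds $1-1/z\le\ln z\le z-1$ at $z=\sqrt r$ give, for $0<r\le k$,
$$r\ln^2r\le4k(\sqrt r-1)^2\le4k(r\ln r-r+1).$$
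So $|\nabla\mathrm{Ent}|^2\le16k\,\mathrm{Ent}$, and $\sqrt{\mathrm{Ent}}$ is $2\sqrt k$-Lipschitz.

Finally, $\Psi(\mathbf v)=\int\mathrm{Ent}(s)\,d\nu_0$ with $s_l=(d\nu_{v_l}/d\nu_0)^{1/2}$. Define $s'$ from $\mathbf v'$ in the same way. The triangle inequality in $L^2(\nu_0)$ and **A2** give
$$\big(\sqrt{\Psi(\mathbf v)}-\sqrt{\Psi(\mathbf v')}\big)^2\le4k\int|s-s'|^2d\nu_0\le4kL\|\mathbf v-\mathbf v'\|_\infty^2.\qquad\square$$

The next proposition is a version of the optimistic-rate bound of Srebro et al. (2010). Its proof uses the offset symmetrization of Liang et al. (2015).

**Proposition 2.** *Let $\psi:[-1,1]^k\to[0,\infty)$ be $\Lambda$-Lipschitz in the sup norm and vanish on constant vectors. Let $w_1,\dots,w_m\in[0,W]$ be i.i.d. with mean one and independent of $S$. For $\tau\in(0,1]$,*
$$\mathrm E\sup_h\Big(\Big|\frac1m\sum_iw_ih(x_i)^2-Ph^2\Big|-\tau Ph^2\Big)\le\frac{CkW\Lambda^2}\tau\Phi_N,$$
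*where $h$ ranges over the functions $\psi(f_1,\dots,f_k)$ with $f_1,\dots,f_k\in\mathcal F$.*

*Proof.* Replace $h$ by $\sqrt{w/W}\,h(x)/\Lambda$, a function of the pair $(x,w)$. Write $P$ and $P_m$ for the true and empirical laws of the pairs. The new class takes values in $[0,1]$, contains $0$, and has sup-norm entropy at most $kH(t)$ on the sample. We must bound its expected supremum by $Ck\Phi_N/\tau$.

For either sign,
$$\pm(P_m-P)h^2-\tau Ph^2=\pm(1\pm\tfrac\tau2)(P_m-P)h^2-\tfrac\tau2(P_m+P)h^2.$$
Replace $P$ by an independent empirical measure using Jensen's inequality, and swap paired observations at random. This bounds the expected supremum, for each sign, by $4\,\mathrm EU$, where
$$U=\sup_h\Big(\frac1m\sum_i\epsilon_ih(x_i,w_i)^2-\frac\tau4P_mh^2\Big).$$

Condition on the sample and fix $J$. For $j\ge1$, let $c_j$ approximate $h$ in a minimal $2^{-j}$-cover. Put $h_j=(c_j-2^{-j})_+$ and $h_0=0$. On the sample, $0\le h_j\le h$ and $h-h_j\le2^{1-j}$. Therefore
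$$|h_j^2-h_{j-1}^2|\le2^{3-j}h,\qquad0\le h^2-h_J^2\le2^{2-J}h.$$
At level $j$ there are at most $e^{2kH(2^{-j})}$ differences $h_j^2-h_{j-1}^2$. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-z}$, every $h$ satisfies
$$\frac1m\sum_i\epsilon_ih(x_i,w_i)^2\le\sqrt{P_mh^2}\,\Big(2^{2-J}+\sum_{j=1}^J2^{3-j}\sqrt{\tfrac2m\big(2kH(2^{-j})+j+z\big)}\Big).$$
For a nearly optimal $J$, the bracket is at most $C\sqrt{k(1+z)\Phi_N}$. Since $Ay-\tau y^2/4\le A^2/\tau$, we obtain $U\le Ck(1+z)\Phi_N/\tau$ on this event. Integrating over $z$ completes the proof. $\square$

To prove Lemma 2, take $k=\lceil64L^2/\delta\rceil$, $\tau=\delta/2$ and $w_i=\frac m{m-a}\mathbf 1\{i\notin R\}\le1/\alpha$. Apply Proposition 2 to $\psi=\sqrt\Psi$ and to $\psi(\mathbf v)=|v_1-v_2|/\sqrt2$. Call the two suprema $D_1$ and $D_2$; both are nonnegative. Averaging over independent $f_1,\dots,f_k\sim\mu$ gives
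$$|Q_R\Psi_\mu-P\Psi_\mu|\le\tfrac\delta2P\iota_\mu+D_1,\qquad|Q_R\sigma_\mu^2-P\sigma_\mu^2|\le\tfrac\delta2P\sigma_\mu^2+D_2.$$
By Proposition 1 and (4),
$$|(Q_R-P)(\iota_\mu-\Psi_\mu)|\le\tfrac{2L}k\big(2P\sigma_\mu^2+D_2\big)\le\tfrac\delta2P\iota_\mu+D_2.$$
Hence $\Delta_{a,R}\le D_1+D_2$. The expectation of this sum is at most $Ck^2L\Phi_N/(\alpha\delta)\le CL^5\alpha^{-10}\Phi_N$. ∎

**Proof of Lemma 3** We use the interpolation method for diluted systems (Franz & Leone, 2003; Abbe & Montanari, 2015) together with a weak Gaussian side channel, as in Barbier & Macris (2019). For purely Gaussian channels, Aishwarya & Li (2024) compare information under a change of geometry.

Fix $S$ and $\pi$, and draw $g\sim\pi$. Consider three observations, independent given $g$:

- the set $R$, with parameter $a$, and the labels of the pool points in $R$;
- a Poisson($b$) number of fresh labeled examples with marginal $P$;
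- $Z=\sqrt{2u}\,g+\xi$, where $\xi$ is standard Gaussian on the span of the support of $\pi$ in $L^2(P)$.

Let $I(a,b,u)$ be their mutual information with $g$, and let $\mu$ be the posterior. Put $e(a,b,u)=\mathrm E\,P\sigma_\mu^2$. This is nonincreasing in each argument, because an observation with a smaller parameter can be simulated from one with a larger parameter.

*Step 1: derivatives.* We have
$$\partial_aI=\mathrm E\,Q_R\iota_\mu,\qquad\partial_bI=\mathrm E\,P\iota_\mu,\qquad\partial_uI=e.\tag{6}$$
For the first formula, differentiating the probabilities of the sets $R$ and using the chain rule for information gives $\frac1m\sum_i\mathrm E[\iota_\mu(x_i)\mid i\notin R]$. This equals $\mathrm E\,Q_R\iota_\mu$, since $\Pr(i\notin R)=(m-a)/m$. For the second, differentiating the Poisson probabilities gives the information in one more fresh example.

The third formula is the identity of Guo et al. (2005),
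$$\frac d{ds}I(g;\sqrt s\,g+\xi)=\tfrac12\mathrm E\big\|g-\mathrm E[g\mid\sqrt s\,g+\xi]\big\|^2,$$
applied conditionally on the other observations. The prior has finite support, so all terms are bounded and the three derivatives are continuous.

*Step 2: exchanging pool labels for fresh examples.* Inequality (5) holds for all $\mu$, and in particular for the random posterior. Thus $|\partial_aI-\partial_bI|\le\delta\,\partial_bI+\Delta_a$. Integrating along the segments $s\mapsto(s,(1\pm\delta)(a-s),u)$, $0\le s\le a$, we get
$$I(0,(1-\delta)a,u)-\Gamma\le I(a,0,u)\le I(0,(1+\delta)a,u)+\Gamma.\tag{7}$$

*Step 3: the error with the side channel.* Set
$$a_1=(1-2\alpha)n,\quad a_2=(1-\alpha)n,\quad b_1=(1-\delta)a_1,\quad u=\alpha^2n,\quad e_0=e(0,b_1,0).$$
Let $\Theta=I(a_1,0,u)-I(a_1,0,0)$. By (4) and (6), $\partial_bI\le Le$. Together with (7) and the monotonicity of $e$, this gives
$$\Theta\le I(0,(1+\delta)a_1,u)-I(0,b_1,0)+2\Gamma\le(u+2L\delta n)e_0+2\Gamma=u(1+2L\alpha)e_0+2\Gamma.\tag{8}$$
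On the other hand, $\Theta=\int_0^ue(a_1,0,s)\,ds\ge u\,e(a,0,u)$ for all $a\ge a_1$.

Let $c(a,s)$ be the value of $\mathrm E\,Q_R\sigma_\mu^2$ at the parameters $(a,0,s)$. By (5),
$$c(a,u)\le(1+\delta)\Theta/u+\Delta_a\qquad(a_1\le a\le a_2).\tag{9}$$

*Step 4: removing the side channel.* Let $D$ denote $R$ together with its labels, and let $y$ be a new label at $x_i$. Given $g$, the label $y$ is independent of $(D,Z)$. By the chain rule,
$$I(g;y\mid D)-I(g;y\mid D,Z)=I(Z;y\mid D).$$
The right side is the mean KL divergence of the law of $y$ given $(D,Z)$ from its law given $D$. By **A1**, the means of these two laws are the corresponding posterior means of $g(x_i)$. So (3) shows that observing $Z$ lowers the expected posterior variance of $g(x_i)$ by at most $8L\,I(Z;y\mid D)$.

This argument holds for each fixed $R$. Summing over $i\notin R$, averaging over $R$ and using (6), we obtain
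$$c(a,0)-c(a,u)\le8L\big(\partial_aI(a,0,0)-\partial_aI(a,0,u)\big).$$
The integral of the bracket over $[a_1,a_2]$ is $\Theta-\big(I(a_2,0,u)-I(a_2,0,0)\big)\le\Theta$. Combining this with (9) and then (8),
$$\frac1{\alpha n}\int_{a_1}^{a_2}c(a,0)\,da\le(1+9L\alpha)\frac\Theta u+\frac\Gamma{\alpha n}\le(1+\eta)e_0+\frac{5\Gamma}{\alpha^2n}.\tag{10}$$
Here we used $(1+9L\alpha)(1+2L\alpha)=(1+\frac{3\eta}4)(1+\frac\eta6)\le1+\eta$.

*Step 5: fixed sample sizes.* Let $V_j$ be the quantity (1) with $j$ labels in place of $n$. It is nonincreasing in $j$ and at most $1$. As in Step 1, $c(a,0)=\frac1m\sum_i\mathrm E[\sigma_\mu^2(x_i)\mid i\notin R]=\mathrm EV_B$, where $B\sim\mathrm{Bin}(m-1,a/m)$. For $a\le a_2$, Chernoff's bound gives $\Pr(B>n)\le(e^\alpha(1-\alpha))^n\le e^{-\alpha^2n/2}$. Hence
$$V_S(\pi)\le c(a,0)+e^{-\alpha^2n/2}.$$

Next, $(1-\eta)n\le b_1-\alpha n$ and $b_1\le n$. So a Poisson($b_1$) variable falls below $(1-\eta)n$ with probability at most $e^{-\alpha^2n/2}$. A Bayes risk never exceeds the minimax risk, and therefore
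$$e_0\le M_P\big(\lceil(1-\eta)n\rceil\big)+e^{-\alpha^2n/2}.$$
Substituting both bounds into (10) proves the lemma. ∎

### 4.2. Analysis of the lower bounds

**Proof of Theorem 2** The construction is a quantitative form of the idea of Dudley et al. (1994): the marginal singles out one hypothesis that a sample cannot identify. Feldman (2017) uses a related family of lines for statistical queries.

For each $k\ge2$, take a separate block $\mathbb F_q^2$ with $q=2^k$, and put $\gamma_k=k^{-1/p}$. For a polynomial $A$ over $\mathbb F_q$ of degree less than $k$, let $f_A$ equal $\gamma_k$ on the graph of $A$ and $0$ elsewhere. Let $P_A$ be the equal mixture of the uniform laws on that graph and on the block. The class $\mathcal F$ and the family $\mathcal P$ collect all the $f_A$ and all the $P_A$.

*Dimension.* All functions are nonnegative. So a $t$-shattered set lies on the graph of the function that is high on all its points, in a block with $\gamma_k\ge2t$. Any $k$ points of that graph determine the function. The set therefore has at most $k\le t^{-p}$ points.

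*Known marginal.* We use the argument of Yang & Barron (1999). Suppose that a finite set $G$ of $[-1,1]$-valued functions approximates $\mathcal F$ within $r$ in $L^2(P)$. Under the uniform prior on $G$, the successive predictive laws have total expected KL loss at most $\ln|G|+nLr^2$. Averaging their mean functions and using (3) gives
$$M_P(n)\le8L\big(\ln|G|/n+Lr^2\big).$$
Under $P_A$, every other graph has mass at most $k/q$. So we may take $G=\{0,f_A\}$ and $r^2=k2^{-k}$. Alternatively, we may take $0$ and all $q^k$ functions of the block, with $r=0$. Hence
$$M_{P_A}(n)\le CL^2\min\{1/n+k2^{-k},\ k^2/n\}\le CL^2\ln^2(2n)/n.$$

*Unknown marginal.* Take $k=N+1$, draw $A$ uniformly, and use $P_A$ and $f_A$. Given the first coordinates $z_1,\dots,z_N$ of the examples, the data depend on $A$ only through $A(z_1),\dots,A(z_N)$. At any other $z$, the value $A(z)$ is therefore uniform given the data.

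For such a $z$ and any $s\in\mathbb F_q$, a prediction $t$ at $(z,s)$ contributes conditional expected error at least
$$\frac{(t-\gamma_k)^2}{2q^2}+\Big(1-\frac1q\Big)\frac{t^2}{2q^2}\ge\frac{\gamma_k^2}{8q^2}.$$
There are at least $(q-N)q\ge q^2/2$ such points, so the total is at least $\gamma_k^2/16$. ∎

**Proof of Theorem 3** We use Fano's inequality in the following form. Let $v$ be uniform on $\{1,\dots,k\}$. Suppose that, given $v$, one example has KL divergence at most $12/k$ from a fixed reference law. Then a list of at most nine indices computed from $n$ examples contains $v$ with probability at most $(12n/k+\ln2)/\ln(k/9)$. Success with probability $1/2$ thus requires $n=\Omega(k\ln k)$.

*Realizable case.* Take disjoint blocks $X_k$ of size $k\ge3$. The class consists of the indicators of the sets $X_k\setminus\{j\}$, $j\in X_k$. It shatters two points of a block. It shatters no three points of a block and no two points of different blocks, so its VC dimension is two.

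Let $P_v$ give mass $k^{-2}$ to $v\in X_k$ and mass $(k+1)/k^2$ to each other point of $X_k$. With $\varepsilon_k=k^{-2}/2$, a successful classifier must be correct on all of $X_k$.

A learner who knows $v$ outputs $0$ if it sees no positive label. Otherwise it removes from $X_k$ the point seen with a negative label, or $v$ if there is none. For every target, it fails with probability at most $2e^{-n/k}$.

For the target $X_k\setminus\{v\}$, a successful supervised learner identifies $v$. Take as reference a uniform point with an independent Bernoulli($1-1/k$) label. The divergence is at most $\ln\frac{k+1}{k-1}\le12/k$, so Fano's inequality applies.

*Agnostic case.* Take the singletons on $\mathbb N$. Let $P_v$ give mass $4/k$ to $v$ and spread the rest uniformly over the other points of $\{1,\dots,k\}$. Each of these has mass in $[1/(2k),1/k]$. Put $\varepsilon_k=2/k$.

A learner who knows $v$ predicts the majority label at $v$ and $0$ elsewhere. No singleton other than $\{v\}$ beats the zero function by more than $1/k$. A wrong choice at $v$ costs more than $1/k$ only if the label probability there differs from $1/2$ by more than $1/8$. In that case $O(k\ln(2/\beta))$ examples make the majority correct with probability $1-\beta$.

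Now let the label be $1$ at $v$ and Bernoulli($1/4$) elsewhere. A successful classifier predicts $1$ at $v$ and at no more than eight other points of the support. Take as reference a uniform point with an independent Bernoulli($1/4$) label. The divergence is at most $(4/k)\ln16\le12/k$, so Fano's inequality applies again. ∎

**Proof of Theorem 4** Let $\mathbf e_0,\mathbf e_1,\dots$ be the standard basis, and let $K=80N^2$. For a large $K'\ge2K$ and a small $s>0$, put $z_l=s(\mathbf e_0+\sqrt K\mathbf e_l)$ for $1\le l\le K'$. For a $K$-subset $B$ of these indices, let $P_B$ give mass $1/(2n)$ to $\mathbf e_0$. Split the remaining mass equally between the uniform laws on $\{z_l:l\in B\}$ and $\{z_l:l\notin B\}$.

Suppose that $B$ is known and that $f=\langle\theta,\cdot\rangle$ with $\|\theta\|\le1$. Predict $0$ at every $z_l$. At $\mathbf e_0$, predict $f(z_l)/s=\theta_0+\sqrt K\theta_l$ for the first labeled $z_l$ with $l\notin B$, or $0$ if there is none. With $j$ labels, the error is at most
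$$s^2(1+K)+\frac K{K'-K}+(3/4)^j.$$
For suitable $s$ and $K'$, this is at most $2(3/4)^j$ for all $j\le n$.

Now draw $B$ and a sign $\omega$ uniformly and independently. Take the unit vector
$$\theta=\frac\omega{\sqrt5}\Big(\mathbf e_0-\frac2{\sqrt K}\sum_{l\in B}\mathbf e_l\Big).$$
The label of $z_l$ is $s\omega/\sqrt5$ for $l\notin B$, and its negative for $l\in B$.

Sampling without replacement inside $B$ and inside its complement changes the law of the data by at most $N^2/K$ in total variation. After this change, the indices are uniformly random and distinct, and the signs of their labels are independent fair coins. So the data are independent of $\omega$ on the event that $\mathbf e_0$ is not labeled. That event has probability at least $1/2$.

We may clip predictions to $[-1,1]$, so that the loss is at most $4$. The expected error at $\mathbf e_0$ alone then contributes at least
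$$\frac1{2n}\Big(\frac12\cdot\frac15-\frac{4N^2}K\Big)=\frac1{40n}.\qquad∎$$

## 5. Conclusions

For a fixed class and noisy labels, knowing the marginal has no first-order minimax value above the squared Rademacher complexity, up to logarithms. A substantial gain for a kernel ball therefore has to come from outside this regime. Possible sources are a link between target and marginal, nearly deterministic labels, misspecification, or errors already of order $\widetilde O(1/n)$.

We have not determined the right power of the logarithm in $\Phi_N$ or the right dependence on $\eta$. We also leave open which classes admit an efficient learner with the guarantee of Theorem 1.
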